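\documentclass{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}

\begin{document}\sloppy
\title{Connectomic Constraints on Every Feedforward\\ Architecture of Spiking Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wiring diagrams of large neural circuits are now available, mostly without the response properties of their neurons. For an abstract deterministic neuron model, Ramaswamy and Banerjee characterized the spike-train transformations effected by all feedforward networks taken together, and showed that depth two suffices. They left open what a specific architecture can effect. We answer this for every architecture, up to a delay of the output. Call the set of inputs upstream of a hidden neuron its {\em field}. We show that the maximal fields determine the transformations of an architecture, describe these transformations explicitly, and prove that different families of maximal fields give different repertoires. In particular, each architecture is equivalent to a canonical one of depth at most two. No delay is needed if all inputs synapse on the output neuron. Otherwise, any delay exceeding one absolute refractory period per hidden layer suffices, and this constant is optimal. When no delay is allowed, it is NP-hard to decide whether an architecture effects one fixed transformation. Finally, we show that the reduction to depth two remains exact when spike times have finite precision.
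\end{abstract}

\section{Introduction}
Synapse-level wiring diagrams now exist for circuits as large as the adult fly brain \citep{dorkenwald}, and models built on such diagrams can predict neural activity once the task of the circuit is supplied \citep{lappalainen}. For most circuits, however, we know neither the task nor the physiology. What the diagram implies on its own is then a mathematical question, which \citet{rb} made precise for feedforward networks. In their theory, a neuron is any device obeying three elementary axioms, and a computation is a transformation of spike-trains. Their main result (their Theorems 3 and 4) is that some feedforward network effects a transformation if and only if the transformation is causal, time-invariant and resettable, and that a network of depth two then suffices.

This result replaces every network by one universal wiring, and so discards the constraints that the original wiring imposed. For restricted architectures, \citet{rb} gave two examples of such constraints, and they posed the problem of characterizing all of them. They also suggested that limited precision of spike times might destroy the sufficiency of depth two. \citet{ram} later studied hierarchies and lower bounds in the same framework. More recent work on integrate-and-fire models gives universal representation theorems \citep{hundrieser} and simulations between single-spike and multi-spike networks \citep{dold}. There the architecture is chosen to suit the target, and the neurons have no refractory period. To our knowledge, three questions have remained open: (1) Which transformations can a given architecture effect? (2) When can one architecture do everything that another can? (3) Does the sufficiency of depth two rest on infinite precision?

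The answers to the first two depend on a single feature of the wiring. The {\em field} of a neuron is the set of inputs that have a path to it. A hidden neuron can retain information for as long as its field stays active, and loses it when its field falls silent. We show that, apart from a delay, this is the only constraint that hidden wiring imposes. Every architecture is therefore equivalent to one of depth at most two, with one hidden neuron for each maximal field. The universal network of \citet{rb} is the case of a single field containing all inputs. Moreover, one architecture simulates another precisely when its hidden fields contain those of the other.

The delay arises only for inputs that do not synapse on the output neuron. With depth $d$, $m$ inputs and absolute refractory period $\alpha$, any delay above $\alpha\min(d-1,m)$ suffices, and our characterization is exact for all transformations that already respond to those inputs with such a latency. We do not characterize faster transformations, and we prove two results that explain why. First, for every $d\geq2$ the bound $(d-1)\alpha$ cannot be lowered. Second, without latency the question is NP-hard, even for one fixed transformation of two inputs. As for the third question, we show that the reduction to the canonical architecture remains exact when all spikes lie on a discrete grid.

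\section{Notation and Preliminaries}\label{sec:notation}
In this section, we fix notation for spike-trains and transformations. Throughout, $\alpha>0$ is the absolute refractory period and $[m]=\{1,\ldots,m\}$.

A {\em spike-train} is a finite set of real times, any two at least $\alpha$ apart. An {\em ensemble} of order $m$ is a tuple $\chi=\langle x_1,\ldots,x_m\rangle$ of spike-trains, and $\F_m$ is the set of these.\footnote{Time runs forward here. \citet{rb} count it backward from the present, and their Flush Criterion places all input spikes in a bounded stretch of the past. Each of our ensembles is a shift of such an input, so the conventions are equivalent for time-invariant transformations.} Empty trains and ensembles are written $\emptyset$. For $A\subseteq[m]$, the ensemble $\chi_A$ consists of the trains with indices in $A$. The operator $\sigma_L$ moves every spike later by $L$. Two ensembles {\em agree} on an interval if corresponding trains have the same spikes there, and an ensemble is {\em silent} on an interval if it has no spike there. The {\em window} of length $W$ at time $t$ is the part of an ensemble in $(t-W,t)$, shifted by $-t$.

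A {\em transformation} is a map $\T:\F_m\to\F_1$. It is {\em causal} if inputs that agree on $(-\infty,t)$ have outputs that agree on $(-\infty,t]$. It is {\em time-invariant} if it commutes with all shifts, which forces $\T(\emptyset)=\emptyset$. It is {\em resettable} if, for some $W>0$, we have $\T(\chi)\cap[g,\infty)=\T(\chi\cap[g,\infty))$ whenever $\chi$ is silent on $(g-W,g)$. For $L\geq0$, the {\em delayed} transformation $\sigma_L\T$ maps $\chi$ to $\sigma_L(\T(\chi))$.

\section{The Neuron Model}\label{sec:model}
We use the model of \citet{rb} without change. Its axioms express refractoriness, the inhibitory effect of a neuron's own recent spikes, and a resting potential below threshold.

\begin{definition}[Neuron]
A {\em neuron} has window lengths $\Upsilon>0$ and $\rho\geq\alpha$, a threshold $\tau>0$, and a bounded potential $P(z;y)\leq\tau$. Here $z$ is a window of length $\Upsilon$ of its afferent ensemble, and $y$ is a window of length $\rho$ of its own train. We require:
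\begin{enumerate}
\item $P(z;y)<\tau$ if $y$ has a spike less than $\alpha$ old.
\item $P(z;y)\leq P(z;\emptyset)$.
\item $P(\emptyset;\emptyset)=0$.
\end{enumerate}
A train is {\em consistent} with an afferent ensemble if its spikes are exactly the times at which $P$, evaluated on the two windows, equals $\tau$.
\end{definition}

An {\em architecture} $G$ of order $m$ is a finite directed acyclic graph whose sources are $m$ {\em inputs}. The other vertices stand for neurons. One is the {\em output} and the rest are {\em hidden}. We assume that every vertex has a path to the output, since other vertices play no role. The {\em depth} $h(v)$ is the length of the longest path from an input to $v$, and the depth $d$ of $G$ is that of the output.

A {\em network} on $G$ is a choice of its neurons. A {\em run} on $\chi$ assigns $\chi$ to the inputs and a consistent train to each neuron. We say that $G$ {\em effects} $\T$ if some network on $G$ has, for every $\chi\in\F_m$, a run with output $\T(\chi)$.

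We will use three elementary facts.
\begin{enumerate}
\item[(E1)] A neuron does not fire at $t$ if its afferents are silent on $(t-\Upsilon,t)$.
\item[(E2)] Let $u\leq t$. If, in two runs, the afferents of a neuron agree on $(u-\Upsilon,t)$ and its own trains agree on $(u-\rho,u)$, then its trains agree on $[u,t]$.
\item[(E3)] If its afferents agree before $t$, its trains agree on $(-\infty,t]$.
\end{enumerate}
Axioms 2 and 3 give (E1). For (E2), both windows would coincide at the first disagreement in $[u,t]$, which is impossible. Taking $u$ earlier than all spikes gives (E3). It follows that runs are unique, and that the train of each neuron is a causal, time-invariant function of the inputs upstream of it.

The next lemma lets us specify a neuron by the train that it should produce. Its construction is that of \citet[Proposition 2]{rb}, under a weaker hypothesis. A proof is in the Appendix.

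\begin{lemma}\label{lem:real}
Let $Z:\F_m\to\F_n$ and $S:\F_m\to\F_1$ commute with shifts, and let $\Upsilon>0$, $\rho\geq\alpha$. Suppose that $t\in S(\chi)$ implies $t\in S(\chi')$ whenever $Z(\chi)$ and $Z(\chi')$ agree on $(t-\Upsilon,t)$ and, on $(t-\rho,t)$, the train $S(\chi')$ is silent or agrees with $S(\chi)$. Then there is a neuron for which $S(\chi)$ is consistent with $Z(\chi)$ for every $\chi$.
\end{lemma}

\section{Summaries and the Recorder Lemma}\label{sec:rec}
In this section, we describe what a hidden neuron can remember and how quickly it can pass this on. Since a long silence erases memory, the relevant part of an input is the part that follows the last long silence.

\begin{definition}[Episode]
A time $g$ is {\em $W$-quiet} for an ensemble $X$ if $X$ is silent on $(g-W,g)$. The {\em $W$-episode} of $X$ at $t$ is $\sigma_{-t}(X\cap[g,t))$, where $g$ is the latest $W$-quiet time with $g\leq t$. We write $X\sim^W_t X'$ if some $g\leq t$ is $W$-quiet for both ensembles and they agree on $(g-W,t)$. Such a $g$ is called a {\em witness}.
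\end{definition}

The relation $\sim^W_t$ implies agreement on $(t-W,t)$, and it passes to sub-ensembles. Replacing a witness $g$ by $\min(g,s)$ shows that
\begin{equation}\label{eq:shrink}
X\sim^{W+L}_tX'\quad\Longrightarrow\quad X\sim^W_sX'\ \text{ for all } s\in[t-L,t].
\end{equation}

Episodes and the states of sub-networks can both be updated as input arrives, and both are reset by silence. It is convenient to treat them together.

\begin{definition}[Summary]
A map $q:\F_n\times\mathbb{R}\to Q$ is a {\em summary with reset length $B$} if:
\begin{enumerate}
\item[(S1)] $q(\sigma_LX,t+L)=q(X,t)$ for all $L$.
\item[(S2)] If $e\leq t$, $q(X,e)=q(X',e)$, and $X,X'$ agree on $[e,t)$, then $q(X,t)=q(X',t)$.
\item[(S3)] $q$ has one and the same value at all $(X,t)$ such that $t$ is $B$-quiet for $X$.
\end{enumerate}
\end{definition}

The {\em field} $A(v)\subseteq[m]$ of a neuron $v$ is the set of inputs with a path to $v$. Given a network of depth $d$, let $M$ be the largest window length of its neurons. For nonempty $A\subseteq[m]$, let $V_A$ consist of the inputs in $A$ and the hidden neurons with field contained in $A$. Let $q_A(\chi_A,t)$ be the tuple of windows of length $M$, at time $t$, of the trains of $V_A$. The following is checked in the Appendix.

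\begin{lemma}\label{lem:sum}
(i) The $B$-episode is a summary with reset length $B$. The $B$-episodes of $X$ and $X'$ at $t$ are equal if and only if $X\sim^B_tX'$.

(ii) The map $q_A$ is a summary with any reset length $B\geq dM$.
\end{lemma}

One neuron can maintain any summary in its own output. The idea of storing past input in the time between two spikes is due to \citet[Proposition 3]{rb}. Their neuron alternates clock spikes with encoding spikes, on a cycle of length $8\alpha$. Ours has no clock and reports in every interspike interval while it is active. This brings its lag arbitrarily close to $\alpha$, which Section~\ref{sec:limits} shows to be optimal.

\begin{lemma}[Recorder Lemma]\label{lem:rec}
Let $q:\F_n\times\mathbb{R}\to Q$ be a summary with reset length $B$. Let $0<\eta<B$ and $\beta\geq\max(\alpha,\eta)$, and let $c:Q\to(0,\eta)$ be injective. Put $\delta=\beta+2\eta$ and $r=2\beta+2\eta$. Then a single neuron, called a {\em recorder} of $q$, effects a transformation $Y$ with the following property. If $Y(X)$ and $Y(X')$ agree on $(t-r,t)$, then $q(X,e)=q(X',e)$ for some $e\in[t-\delta,t]$.
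\end{lemma}

\begin{proof}[Proof sketch]
A sleeping recorder fires $\eta$ after it first receives a spike. After each of its own spikes it waits for a time $\beta$. If its input has been silent for long enough, it then goes back to sleep. Otherwise it fires after a further time $c(q)$. The previous interval and the recent input determine the next interval, so bounded windows suffice. The full proof, including Axiom 2, is in the Appendix.
\end{proof}

\section{Transformations effected by a given architecture}\label{sec:main}
We now isolate the feature of the wiring that matters and the matching property of transformations.

\begin{definition}[Field Complex and Canonical Architecture]
The {\em field complex} $\K(G)$ consists of the empty set and all subsets of fields of hidden neurons of $G$. The {\em canonical architecture} $G^*$ has one hidden neuron for each nonempty maximal $A\in\K(G)$, whose afferents are the inputs in $A$. Its output neuron receives all inputs and all hidden neurons.
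\end{definition}

Thus $G^*$ has depth at most two, and $\K(G^*)=\K(G)$.

Informally, a transformation is local if the decision to fire uses only the recent input, the current episode of each field, and the recent output, where the recent output can only inhibit. The definition refers to the transformation alone and involves no neurons.

\begin{definition}[Local Transformation]\label{def:local}
Let $\K$ be a family of subsets of $[m]$. A causal, time-invariant $\T$ is {\em $\K$-local} if there is a $W\geq\alpha$ such that $t\in\T(\chi)$ implies $t\in\T(\chi')$ whenever
\begin{enumerate}
\item[(a)] $\chi$ and $\chi'$ agree on $(t-W,t)$,
\item[(b)] $\chi_A\sim^W_t\chi'_A$ for every $A\in\K$, and
\item[(c)] on $(t-W,t)$, the train $\T(\chi')$ is silent or agrees with $\T(\chi)$.
\end{enumerate}
\end{definition}

An input is {\em remote} if it has no edge to the output. Its spikes must pass through neurons that may be refractory, so we have to allow them time to arrive.

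\begin{definition}[Latency]
$\T$ has {\em latency $L$} on a set $I$ of inputs if $\T(\chi)$ and $\T(\chi')$ agree on $(-\infty,t]$ whenever the inputs in $I$ agree before $t-L$ and the other inputs agree before $t$.
\end{definition}

If $\T$ is $\K$-local with parameter $W$, then $\sigma_L\T$ is $\K$-local with parameter $W+L$, by (\ref{eq:shrink}). It also has latency $L$ on every set of inputs, by causality. Put
\[
\Delta(G)=\alpha\min(d-1,\,m).
\]
We can now state our main theorem.

\begin{theorem}\label{thm:main}
Let $G$ be any architecture. Every transformation effected by $G$ is $\K(G)$-local. Conversely, $G$ effects every $\K(G)$-local transformation that has some latency $L>\Delta(G)$ on the remote inputs. In particular, if $G$ has no remote inputs, it effects exactly the $\K(G)$-local transformations.
\end{theorem}

Applying this to both $G$ and $G^*$ gives a depth-two theorem that holds in both directions.

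\begin{theorem}\label{thm:collapse}
Every transformation effected by $G$ is effected by $G^*$. Conversely, if $G^*$ effects $\T$, then $G$ effects $\sigma_L\T$ for every $L>\Delta(G)$, and $G$ effects $\T$ itself if $G$ has no remote inputs.
\end{theorem}

Suppose $[m]\in\K$. Then every causal, time-invariant and resettable $\T$ is $\K$-local. Indeed, for large $W$, a witness $g$ for $\chi\sim^W_t\chi'$ lets us discard all input before $g$, and causality then gives equal outputs at $t$. So the depth-two theorem of \citet{rb} is the case of Theorem~\ref{thm:main} in which $G$ is the canonical architecture with the single field $[m]$.

\subsubsection*{Technical structure of the proof}
Theorem~\ref{thm:main} is the conjunction of the next two lemmas. Its last sentence follows because latency on the empty set is just causality.

\subsection{Every effected transformation is local}

\begin{lemma}\label{lem:nec}
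If $G$ effects $\T$, then $\T$ is $\K(G)$-local.
\end{lemma}

\begin{proof}
We know that $\T$ is causal and time-invariant. Take a network effecting it, put $W=dM$, and assume (a)--(c) and $t\in\T(\chi)$. Let $A$ be the field of a hidden afferent of the output, and let $g$ be a witness for (b). By Lemma~\ref{lem:sum} and (S3), $q_A(\chi_A,g)=q_A(\chi'_A,g)$. By (S2), the same holds at $t$. Together with (a), this shows that the output neuron has the same afferent window $z$ at $t$ in both runs. If $y$ is its own window in the run on $\chi$, then $P(z;y)=\tau$, and so $P(z;\emptyset)=\tau$ by Axiom 2. By (c), its own window in the run on $\chi'$ is $y$ or $\emptyset$. Hence $t\in\T(\chi')$.
\end{proof}

\subsection{Construction of a network on an arbitrary architecture}

\begin{lemma}\label{lem:suf}
If $\T$ is $\K(G)$-local and has latency $L>\Delta(G)$ on the remote inputs of $G$, then $G$ effects $\T$.
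\end{lemma}

\begin{proof}[Proof sketch]
A hidden neuron that has a hidden afferent with the same field copies that afferent. Every other hidden neuron records the episode of its afferents, much as a processor forwards everything it knows in a full-information protocol of distributed computing. By induction, a short window of each hidden train reveals the episode of its whole field at a slightly earlier time. Each recorder adds a little more than $\alpha$ to this lag, and a path contains at most $\min(d-1,m)$ recorders. The output neuron thus lacks only the most recent remote spikes, and by the latency assumption it does not need them. The full proof is in the Appendix.
\end{proof}

\citet{rb} adopt a common absolute refractory period only for convenience. If that convention is dropped, the threshold $\Delta(G)$ disappears, as we verify in the Appendix.

\begin{corollary}\label{cor:beta}
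Suppose hidden neurons may have arbitrary positive absolute refractory periods. Let $\T$ have any positive latency on the remote inputs of $G$. Then $G$ effects $\T$ if and only if $\T$ is $\K(G)$-local.
\end{corollary}

\section{Complexity results}\label{sec:order}
In this section, we determine all inclusions between the repertoires of architectures of order $m$, up to delay. Say that $G'$ {\em simulates} $G$ if, for every $\T$ effected by $G$, there is an $L\geq0$ such that $G'$ effects $\sigma_L\T$.

\begin{theorem}\label{thm:order}
$G'$ simulates $G$ if and only if $\K(G)\subseteq\K(G')$. In that case every $L>\Delta(G')$ works, and $L=0$ works if $G'$ has no remote inputs.
\end{theorem}

\begin{proof}
If $\K(G)\subseteq\K(G')$, then every $\K(G)$-local transformation is $\K(G')$-local, and Theorem~\ref{thm:main} applies.

Otherwise, take $A=\{i_1,\ldots,i_k\}\in\K(G)\setminus\K(G')$. We define a transformation, show that $G$ effects a delay of it, and then show that $G'$ effects no delay of it. Let $\T_A$ fire at $t$ if and only if input $i_k$ has spikes at $t-2\alpha$ and $t-\alpha$, and the $3\alpha$-episode of $\chi_A$ at $t$ contains an odd number of spikes. By Lemma~\ref{lem:sum}(i), $\T_A$ is $\K(G)$-local with $W=3\alpha$. So $G$ effects a delay of it.

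Suppose $G'$ effects $\sigma_L\T_A$ for some $L\geq0$. This transformation is then $\K(G')$-local with some parameter $W$. We activate the inputs in turn, as in \citet[Theorem 2]{rb}. Choose $n$ with $2(n-1)\alpha>W$. Let $\chi$ have spikes at $2\alpha,4\alpha,\ldots,2kn\alpha$, the first $n$ on input $i_1$, the next $n$ on $i_2$, and so on. Add one last spike on $i_k$ at $(2kn+1)\alpha$. Let $\chi'$ be $\chi$ without its first spike, and put $t=(2kn+2)\alpha+L$. Under $\sigma_L\T_A$, one of these inputs has output $\{t\}$ and the other has output $\emptyset$.

Conditions (a) and (c) hold at $t$, in either order of the two inputs. Each $A'\in\K(G')$ omits some $i_j$. Let $b$ be the time of the first spike of $\chi$ on $i_j$. Then $\chi_{A'}$ and $\chi'_{A'}$ are silent on $(b,b+W)$ and agree after $b$, and $b+W\leq t$. So (b) holds too. This contradicts locality.
\end{proof}

The criterion can be tested in polynomial time, since it asks only that each hidden field of $G$ lie in a hidden field of $G'$.

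\begin{corollary}
(i) The classes of mutually simulating architectures of order $m$ correspond bijectively to the antichains of nonempty subsets of $[m]$.

(ii) $G^*$ has the fewest neurons in the class of $G$.

(iii) $G$ effects a delay of every causal, time-invariant and resettable transformation if and only if some hidden neuron of $G$ has field $[m]$.
\end{corollary}

\begin{proof}
A field complex is determined by its nonempty maximal members, and every antichain of nonempty sets arises from a canonical architecture. Each such member must be the field of some hidden neuron, which gives (ii). For (iii), sufficiency follows from Theorem~\ref{thm:main} and the remark after Theorem~\ref{thm:collapse}. Necessity follows from the preceding proof, because $\T_{[m]}$ is causal, time-invariant and resettable.
\end{proof}

For example, there are exactly $19$ classes with three inputs. \citet{rb} call an architecture {\em path-plural} if any $m$ paths to the output, one from each input, have only the output in common. For $m\geq2$, this says that $[m]\notin\K(G)$. They showed, for $m\geq3$, that such architectures are not universal. By (iii), path-plurality is the only obstruction to universality up to delay.

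\section{Limits to reducing the latency}\label{sec:limits}
One might hope to remove the latency from Theorem~\ref{thm:main} by a better construction. In this section, we show that this cannot be done. The reason is that a neuron which has just reported one event is unable to report another.

\subsection{One refractory period per hidden layer is necessary}

\begin{theorem}\label{thm:sharp}
Let $d\geq2$ and $0\leq L<(d-1)\alpha$. There are an architecture $G$ of depth $d$ and a transformation $\T$, effected by a single neuron, such that $G$ does not effect $\sigma_L\T$.
\end{theorem}

Here $\sigma_L\T$ is $\K(G)$-local and has latency $L$. So the term $(d-1)\alpha$ is optimal in Theorems~\ref{thm:main}--\ref{thm:order}.

\begin{proof}
Choose an integer $k\geq2$ and $\epsilon>0$ so that $L+\epsilon\leq(d-1)\theta$, where $\theta=\alpha(1-1/k)$. Take a complete $k$-ary tree of height $d-1$, directed toward its root, whose leaves are inputs. The output neuron receives the root and one further input, the {\em query}. Let $\T$ fire at $s+\epsilon$ if and only if the query and an odd number of leaves fire at $s$. A single neuron effects $\T$, by Lemma~\ref{lem:real}.

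Suppose a network on $G$ effects $\sigma_L\T$. We claim that each tree vertex $v$ of depth $j$ has the following property. There are two ensembles on the leaves of its subtree, differing only by one spike at time $0$, under which the trains of $v$ agree before $j\theta$.

This is clear for $j=0$. Let $v$ have depth $j+1$, and put $a=j\theta$ and $s_i=i\alpha/k$ for $0\leq i<k$. By induction and shifting, the $i$th child of $v$ has two ensembles $\chi^i,\hat\chi^i$ that differ by one spike at $s_i$ and under which its trains agree before $a+s_i$. The subtrees are disjoint, so we may combine these ensembles freely. Compare the runs on
\[
(\chi^0,\chi^1,\ldots,\chi^{k-1})\quad\text{and}\quad(\hat\chi^0,\chi^1,\ldots,\chi^{k-1}).
\]
If the trains of $v$ agree before $a+\theta$, we are done. Otherwise, by (E3), $v$ fires at some $y\in(a,a+\theta)$ in one of the two runs. Since $s_{k-1}=\theta$, there is an $i\geq1$ with $a+s_i-\alpha/k<y\leq a+s_i$. Compare that run with the one obtained from it by replacing $\chi^i$ by $\hat\chi^i$. By (E3), the trains of $v$ agree on $(-\infty,y]$. Both contain $y$, so by refractoriness they agree before $y+\alpha$, which exceeds $a+s_i+\theta$. Shifting by $-s_i$ proves the claim.

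Apply the claim to the root, and add a query spike at time $0$ to both ensembles. By (E3), the two outputs agree on $(-\infty,(d-1)\theta]$. But $\sigma_L\T$ requires them to differ at $L+\epsilon$.
\end{proof}

\subsection{Without latency, the problem is NP-hard}
Consider two inputs $I_1$ and $I_2$. Call a spike $s$ of $I_1$ {\em leading} if $I_1$ is silent on $(s-2\alpha,s)$. The {\em veto transformation} fires at $s+\alpha$ for each leading $s$ such that $I_2$ is silent on $(s,s+\alpha)$. A single neuron effects it, by Lemma~\ref{lem:real}. Hence every architecture of order two effects it with any delay above $2\alpha$. The undelayed transformation is different, because a veto may arrive arbitrarily close to its deadline.

The next result resembles the hardness of the loading problem for Boolean networks \citep{judd,sima}. In that problem the task is part of the instance, whereas here it is fixed.

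\begin{theorem}\label{thm:np}
It is NP-hard to decide whether a given architecture of order two effects the veto transformation.
\end{theorem}

\begin{proof}
We reduce from satisfiability. Given a formula with $n\geq1$ variables and nonempty clauses $C_1,\ldots,C_k$, put $b_0=I_2$ and build the following architecture.
\begin{itemize}
\item For $1\leq j\leq n$, each of the two literals of variable $j$ is a neuron receiving $I_1$ and $b_{j-1}$. A neuron $b_j$ receives these two literals and $I_1$.
\item Each literal $\lambda$ that occurs in a clause has a {\em relay} neuron, whose only afferent is $\lambda$.
\item For $1\leq j\leq k$, a neuron $b_{n+j}$ receives $b_{n+j-1}$ and the relays of the literals in $C_j$.
\item The output receives $I_1$ and $b_{n+k}$.
\end{itemize}

Suppose the formula has a satisfying assignment. For each leading $s$, let the true literals fire at $s+\alpha/8$ and their relays at $s+\alpha/4$. The other relays stay silent. The false literals and the $b_j$ form a path from $I_2$ to $b_{n+k}$. Let a neuron on this path fire at
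\[
\tfrac12\bigl(\max(z,\,s+\alpha/2)+s+\alpha\bigr)
\]
whenever $s$ is leading and its predecessor on the path has a spike $z\in(s,s+\alpha)$. This time lies strictly between $\max(z,s+\alpha/2)$ and $s+\alpha$. By induction, each path neuron fires once in $(s,s+\alpha)$ if $I_2$ does, and has no other spikes. Leading spikes are at least $2\alpha$ apart, so these are valid spike-trains. Let the output fire at $s+\alpha$ when $s$ is leading and $b_{n+k}$ is silent on $(s,s+\alpha)$. This is the veto transformation. Every path neuron receives $I_1$ or the relay of a true literal. Hence each rule above decides whether to fire at $t$ from the neuron's afferents on $(t-4\alpha,t)$, and Lemma~\ref{lem:real} supplies the neurons.

Conversely, suppose a network on this architecture effects the veto transformation. The {\em reference run} has input $\langle\{0\},\emptyset\rangle$. Call a vertex {\em early} if it fires before time $\alpha$ in this run. By (E1) nothing fires before time $0$, so an early vertex has exactly one such spike. Let $u<\alpha$ be later than all these spikes, and consider the run on $\langle\{0\},\{u\}\rangle$. It agrees with the reference run before $u$. By refractoriness, each early vertex has the same train before $\alpha$ in both runs. Any other vertex has at most one spike before $\alpha$, lying in $[u,\alpha)$. Call it {\em late} if it has one. Choose a sequence $u_1,u_2,\ldots$ increasing to $\alpha$ along which the set of late vertices is constant.

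By (E3), a neuron with no late afferent behaves as in the reference run on $(-\infty,\alpha]$. So the output and every late neuron have a late afferent.

Moreover, every late neuron has a second afferent that is early or late. Suppose not. Then in the run for $u_i$, before time $\alpha$, it receives a single spike $z_i$, always on the same afferent, and emits a single spike $y_i$. By (E1), $u_i\leq z_i<y_i<\alpha$. Choose $i$ with $y_i-z_i<y_1-z_1$. Its windows at time $z_1+(y_i-z_i)$ in the run for $u_1$ equal its windows at $y_i$ in the run for $u_i$. It therefore fires before $y_1$ in the former run, a contradiction.

In particular, no relay is late, and neither is $I_1$. Working back from the output, we find that every $b_j$ is late and that each variable has a late literal. Hence no variable has two early literals, and some assignment makes all early literals true. Each $b_{n+j}$ with $j\geq1$ has a second afferent that is early or late, and this must be an early relay. By (E1), the literal feeding that relay is early. So the assignment satisfies every clause.
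\end{proof}

\section{Spike times of finite precision}\label{sec:grid}
So far, our recorders have stored unbounded information in one real number. We now show that the reduction to depth two does not need this. In the {\em grid model}, $\alpha$ is a positive integer, all spike times and shifts are integers, and consistency is required at integer times. Each neuron then has finitely many possible windows. Lemmas~\ref{lem:real}--\ref{lem:rec} hold in this model with the same proofs, taking all parameters and all values of $c$ to be integers.

The idea is to record the state of a sub-network in place of an episode. It is close in spirit to the realization of a finite automaton with one feedback loop \citep{friedman}. Here we must also respect the neuron axioms and the fields.

\begin{theorem}\label{thm:grid}
In the grid model, every transformation effected by $G$ is effected by $G^*$, with no delay and on the same grid.
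\end{theorem}

\begin{proof}
Take a network on $G$ effecting $\T$. Each summary $q_A$ has finitely many values. Choose an integer $\eta$ larger than all these numbers of values, and put $\beta=\max(\alpha,\eta)$ and $B=\max(dM,\eta+1)$. By Lemmas~\ref{lem:sum} and~\ref{lem:rec}, we may let the hidden neuron of $G^*$ with field $A$ be a recorder of $q_A$.

Suppose the afferents of the output of $G^*$ agree on $(t-r-M,t)$ under $\chi$ and $\chi'$. For each nonempty maximal $A$, the values of $q_A$ agree at some $e\in[t-\delta,t]$. The inputs are among these afferents and $\delta\leq r$, so the inputs agree on $[e,t)$. By (S2), the values of $q_A$ agree at $t$. Every hidden neuron of $G$ lies in one of these $V_A$. Hence the afferents of the {\em original} output neuron agree on $(t-M,t)$. As in Lemma~\ref{lem:nec}, $t\in\T(\chi)$ then implies $t\in\T(\chi')$, provided $\T(\chi')$ is silent or agrees with $\T(\chi)$ on $(t-M,t)$. Lemma~\ref{lem:real}, with $\Upsilon=r+M$ and $\rho=M$, supplies the output neuron of $G^*$.
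\end{proof}

\section{Discussion}
We asked what a feedforward wiring diagram implies when its neurons are known only to obey three axioms. Up to a delay of the output, the answer is complete. The diagram tells us which sets of inputs converge on a hidden neuron, and hence which sets of inputs can jointly keep a memory alive. Nothing else in it constrains the repertoire. Depth and bottlenecks do constrain the speed of a response, by up to one refractory period per hidden layer. Below that threshold we have no characterization for architectures with remote inputs. By Theorem~\ref{thm:np}, no general one can be checked in polynomial time unless $\mathrm{P}=\mathrm{NP}$.

Like the depth-two theorem of \citet{rb}, and unlike their two separations, our constructions use the full freedom of the abstract model. They show what the axioms cannot exclude, and we do not suggest that real neurons behave like recorders. Theorem~\ref{thm:grid} shows that discreteness of time is not enough to give deeper networks an advantage, although the windows it uses can be exponentially long in the size of the original network. We have not proved the converse half of Theorem~\ref{thm:collapse} on the grid, where a single train has finite bandwidth. Nor have we treated noise, smooth potentials or Dale's principle. Finally, $\Delta(G)$ is optimal as a function of depth, but its optimal dependence on the number of inputs remains open.

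\section*{Appendix: Proofs}

\subsection*{Proofs from Section~\ref{sec:model}}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
Fix $\tau>0$. For each $\chi$ and each $t\in S(\chi)$, let $z$ and $y$ be the windows at $t$ of $Z(\chi)$ and $S(\chi)$, of lengths $\Upsilon$ and $\rho$. Set $P(z;y)=P(z;\emptyset)=\tau$. Set $P=0$ everywhere else.

Axiom 1 holds because $S(\chi)$ is a spike-train, and Axiom 2 holds by construction. Commuting with shifts forces $Z(\emptyset)=\emptyset$ and $S(\emptyset)=\emptyset$. If some $z$ above were empty, the hypothesis with $\chi'=\emptyset$ would give $t\in S(\emptyset)$. So Axiom 3 holds.

By construction, $P=\tau$ at every spike of every $S(\chi')$. Conversely, suppose $P=\tau$ on the windows belonging to $\chi'$ at time $t$. This value was assigned on account of a spike of some $S(\chi)$, and after shifting $\chi$ we may take that spike to be at $t$. The hypothesis then gives $t\in S(\chi')$.
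\end{proof}

\subsection*{Proofs from Section~\ref{sec:rec}}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
(i) The times that are not $B$-quiet form the union of the open intervals $(s,s+B)$ over the spikes $s$ of $X$. So a latest quiet time $g\leq t$ exists. If $g<t$, then $X$ has a spike at $g$, because the times just after $g$ are not quiet. Thus $g$ is the time of the first spike of the episode, or $t$ if the episode is empty. Equal episodes at $t$ therefore have the same $g$, which is a witness.

Conversely, if $g_0$ is a witness, then $X$ and $X'$ have the same quiet times in $[g_0,t]$, including $g_0$. Hence they have the same episode. Properties (S1) and (S3) are clear. Under the hypotheses of (S2), a witness at $e$ is also a witness at $t$, which proves (S2).

(ii) The set $V_A$ contains the afferents of all its neurons, so $q_A$ depends only on $\chi_A$. Time-invariance gives (S1). Under the hypotheses of (S2), all trains of $V_A$ agree on $(e-M,e)$ and the inputs agree on $(e-M,t)$. Applying (E2) in order of depth shows that all these trains agree on $(e-M,t)$, which proves (S2). If $\chi_A$ is silent on $(t-B,t)$, then by (E1) and induction a vertex of $V_A$ of depth $j$ is silent on $(t-B+jM,t)$. Since $j\leq d-1$ and $B\geq dM$, all the windows are empty. This proves (S3).
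\end{proof}

\begin{proof}[Proof of the Recorder Lemma]
In this proof, quiet means $B$-quiet. We define the train, show that it can be decoded, and then show that a neuron produces it.

\medskip\noindent{\bf The train.} Generate $Y=Y(X)$ by the following rules, starting asleep from time $-\infty$.
\begin{enumerate}
\item When asleep from time $e$, let $s$ be the first spike of $X$ with $s\geq e$. Emit a {\em waking spike} at $s+\eta$. If there is no such $s$, stop.
\item After emitting any spike $y$, consider its {\em checkpoint} $e=y+\beta$. If $e$ is quiet, be asleep from $e$. Otherwise emit a {\em coding spike} at $e+c(q(X,e))$.
\end{enumerate}
Consecutive spikes are more than $\beta\geq\alpha$ apart, and the process stops because $X$ is finite. So $Y$ is a spike-train, and $X\mapsto Y(X)$ commutes with shifts. Note that a checkpoint $e$ is quiet if and only if $Y$ is silent on $(e,e+\eta)$. We will use the following fact.
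\begin{enumerate}
\item[(R)] If $Y$ is silent on $(u-\beta,u+\eta)$, then $u$ is quiet. If in addition $X$ has a spike at $u$, then $u+\eta\in Y$.
\end{enumerate}
To prove it, let $y$ be the last spike of $Y$ before $u+\eta$, and let $e=y+\beta\leq u$. Take $y=e=-\infty$ if there is no such spike. A coding spike following $y$ would come before $u+\eta$. So the process is asleep from $e$, and $e$ is quiet if it is finite. A spike of $X$ in $[e,u)$ would cause a waking spike in $(y,u+\eta)$, so there is none. Hence $X$ is silent on $(e-B,u)$, and $u$ is quiet. A spike of $X$ at $u$ is the first one from $e$ onward, and so causes a waking spike at $u+\eta$.

\medskip\noindent{\bf Decoding.} Let $Y=Y(X)$ and $Y'=Y(X')$ agree on $(t-r,t)$, and put $u=t-\delta$. If $u$ is quiet for both $X$ and $X'$, take $e=u$ and use (S3). Otherwise we may assume that $u$ is not quiet for $X$. By (R), $Y$ has a spike $y\in(u-\beta,u+\eta)\subseteq(t-r,t)$, and so $y\in Y'$. Its checkpoint $e$ lies in $(t-\delta,t-\eta)$, so $Y$ and $Y'$ agree on $(e,e+\eta)$. If they are silent there, $e$ is quiet for both ensembles and (S3) applies. If not, they have the same coding spike after $y$, so $c(q(X,e))=c(q(X',e))$. In both cases $q(X,e)=q(X',e)$.

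\medskip\noindent{\bf The neuron.} We apply Lemma~\ref{lem:real} with $Z$ the identity, $\rho=r+\eta=2\beta+3\eta$ and $\Upsilon=B+\rho$. Suppose that $X$ and $X'$ agree on $(t-\Upsilon,t)$, that $t\in Y$, and that on $(t-\rho,t)$ the train $Y'$ is silent or agrees with $Y$. Then $X$ and $X'$ have the same quiet times in $[t-\rho,t]$. We must show that $t\in Y'$.

First let $t$ be a waking spike, and put $u=t-\eta$. Then $X$ has a spike at $u$ and $Y$ is silent on $(u-\beta,t)$. The same holds for $X'$ and $Y'$, so $t\in Y'$ by (R).

Now let $t=e+c(q(X,e))$ be a coding spike, where $e=y+\beta\in(t-\eta,t)$ and $y\in Y$. Some $u\in(y-\eta,y]$ is not quiet for $X$. Indeed, if $y$ is a waking spike we can take $u=y$, because $B>\eta$. Otherwise we take the checkpoint that produced $y$. Since $u>t-\beta-2\eta$, it is not quiet for $X'$ either. By (R), $Y'$ has a spike in $(u-\beta,u+\eta)$. This interval lies in $(t-\rho,t)$, because $u+\eta\leq y+\beta<t$. So $Y'$ is not silent on $(t-\rho,t)$, and it therefore agrees with $Y$ there.

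In particular $y\in Y'$, and $e$ is not quiet for $X'$. Since $(e-r,e)\subseteq(t-\rho,t)$, decoding at time $e$ gives an $e_0\in[e-\delta,e]$ with $q(X,e_0)=q(X',e_0)$. The ensembles agree on $[e_0,e)$, so (S2) gives $q(X,e)=q(X',e)$. The spike of $Y'$ that follows $y$ is therefore at $t$.
\end{proof}

\subsection*{Proofs from Section~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:suf}]
Let $\T$ be $\K(G)$-local with parameter $W$. Choose $\eta\in(0,\alpha]$ with $\Delta(G)+2\eta d\leq L$, and put
\[
\beta=\alpha,\qquad\delta=\alpha+2\eta,\qquad r=2\alpha+2\eta,\qquad U=W+r+L.
\]
The episodes of any given order form a set of at most the cardinality of the continuum. They can therefore be injected into $(0,\eta)$, and the Recorder Lemma applies to them.

We choose the hidden neurons in order of depth. Each hidden $v$ will have a lag $\ell_v$ satisfying
\begin{equation}\label{eq:lag}
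0\leq\ell_v\leq\alpha\min(h(v),|A(v)|)+2\eta h(v)\leq L
\end{equation}
and the following property, for all $\chi,\chi'$ and $t$.
\begin{enumerate}
\item[$(*)$] If the trains of $v$ under $\chi$ and $\chi'$ agree on $(t-r,t)$, then $\chi_{A(v)}\sim^W_{t-\ell_v}\chi'_{A(v)}$.
\end{enumerate}

\noindent{\bf Copying neurons.} Suppose $v$ has a hidden afferent $u$ with $A(u)=A(v)$. By Lemma~\ref{lem:real}, we may let $v$ repeat the train of $u$ with delay $\eta$. Then (\ref{eq:lag}) and $(*)$ hold with $\ell_v=\ell_u+\eta$.

\medskip\noindent{\bf Recording neurons.} Otherwise, let $v$ be a recorder of the $(U+\delta)$-episode of its afferent ensemble. Let $\ell$ be the largest lag of a hidden afferent of $v$, or $0$ if there is none, and put $\ell_v=\ell+\delta$. Every hidden afferent has smaller depth and a strictly smaller field than $v$, and $h(v),|A(v)|\geq1$. So (\ref{eq:lag}) holds.

Let $X$ and $X'$ be the afferent ensembles of $v$ under $\chi$ and $\chi'$. We first show, for every $s$:
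\begin{enumerate}
\item[$(**)$] If $X$ and $X'$ agree on $(s-U,s)$, then $\chi_{A(v)}$ and $\chi'_{A(v)}$ agree on $(s-\ell-W,s-\ell)$.
\end{enumerate}
For an input afferent on $v$, this holds because $U\geq\ell+W$. Any other input of $A(v)$ lies in $A(u)$ for a hidden afferent $u$. Apply $(*)$ to $u$ at the time $s-\ell+\ell_u\in[s-L,s]$. This is allowed because $U\geq L+r$, and it gives $\chi_{A(u)}\sim^W_{s-\ell}\chi'_{A(u)}$. This proves $(**)$. Comparing with the empty input, whose run is empty, we also find that if $s$ is $U$-quiet for $X$, then $s-\ell$ is $W$-quiet for $\chi_{A(v)}$.

Now suppose the trains of $v$ agree on $(t-r,t)$. By Lemmas~\ref{lem:rec} and~\ref{lem:sum}(i), $X\sim^{U+\delta}_eX'$ for some $e\in[t-\delta,t]$. By (\ref{eq:shrink}), $X\sim^U_{t-\delta}X'$. Let $g$ be a witness. Applying $(**)$ at every $s\in[g,t-\delta]$ shows that $\chi_{A(v)}$ and $\chi'_{A(v)}$ agree on $(g-\ell-W,\,t-\ell_v)$. Since $g$ is $U$-quiet for $X$ and $X'$, the time $g-\ell\leq t-\ell_v$ is $W$-quiet for both $\chi_{A(v)}$ and $\chi'_{A(v)}$. This proves $(*)$.

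\medskip\noindent{\bf The output neuron.} Let $Z(\chi)$ be the afferent ensemble of the output. We apply Lemma~\ref{lem:real} with $S=\T$, $\Upsilon=U$ and $\rho=W$. Suppose that $Z(\chi)$ and $Z(\chi')$ agree on $(t-U,t)$, that $t\in\T(\chi)$, and that condition (c) of Definition~\ref{def:local} holds. For each hidden afferent $v$ of the output, $(*)$ at time $t-L+\ell_v$ gives
\begin{equation}\label{eq:fields}
\chi_{A(v)}\sim^W_{t-L}\chi'_{A(v)}.
\end{equation}
Every vertex has a path to the output. Hence each remote input belongs to one of these fields, and each nonempty member of $\K(G)$ is contained in one of them. In particular, the remote inputs agree on $(t-L-W,t-L)$. The other inputs agree on $(t-U,t)$.

Obtain $\psi$ and $\psi'$ from $\chi$ and $\chi'$ by deleting all remote spikes at times $t-L$ or later. Then $\psi$ and $\psi'$ agree on $(t-L-W,t)$, so they satisfy (a). A witness for (\ref{eq:fields}) is also a witness for $\psi_{A(v)}\sim^W_t\psi'_{A(v)}$, so they satisfy (b). By the latency assumption, $\T(\psi)$ agrees with $\T(\chi)$ on $(-\infty,t]$, and $\T(\psi')$ agrees with $\T(\chi')$ there. So they satisfy (c), and $t\in\T(\psi)$. Locality gives $t\in\T(\psi')$, and hence $t\in\T(\chi')$. Lemma~\ref{lem:real} now supplies an output neuron with train $\T(\chi)$ for every $\chi$.
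\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:beta}]
The proof of Lemma~\ref{lem:nec} does not use the refractory periods of hidden neurons. For the converse, let $\T$ have latency $L>0$, and give the hidden neurons a refractory period $\alpha'\leq\alpha$ with $m\alpha'<L$. The proofs of Lemmas~\ref{lem:real}--\ref{lem:rec} do not use the spacing of afferent spikes. So the proof of Lemma~\ref{lem:suf} applies with $\alpha'$ in place of $\alpha$ in $\Delta(G)$, in the choice of $\eta,\beta,\delta$ and $r$, and in (\ref{eq:lag}).
\end{proof}

\end{document}
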